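# A Short Convergence Proof for Distribution-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Wu, He, Wang, Guan and Ainsworth for domain adaptation regression. It describes an infinitely wide distribution-informed network trained with a squared loss and a maximum mean discrepancy (MMD) penalty. We give a short proof that starts from the finite network and quotes no result about wide networks. The main simplification is to differentiate the network in one independent Gaussian direction. A single forward induction then gives both the Gaussian process limit and the neural tangent kernel limit. The proof covers every depth, every learning rate, ReLU and smooth activations, and the MMD penalty.

The published statement needs one correction. Its formulas hold exactly when the readout weights are independent, but fail for the rank-one readout printed in the original paper. Our theorem determines the limit for both readouts. We also give a counterexample to the accompanying generalization bound, and a replacement under additional hypotheses.

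## 1 Introduction

In domain adaptation regression, similar inputs may have different outputs in the source and target domains. Wu et al. [1] address this by giving the network a representation of the domain as well as the input. Their main convergence result [1, Theorem 4.4] gives a closed formula for the test predictions during gradient flow, and identifies their Gaussian limit.

Solving the linearized dynamics is elementary. The work lies in showing that the initial outputs become Gaussian, that the neural tangent kernel (NTK) becomes deterministic, and that the network follows its linearization. The proof in [1] imports these facts, the last two from [2, 3]. For deep networks whose widths grow together, the usual proofs of the NTK limit must control the dependence between each weight matrix and its transpose in backpropagation [4, 5]. Moreover, the linearization theorem of [3] covers neither ReLU, which is the activation used in [1], nor a penalty on parameter gradients.

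We avoid the transposes in the kernel limit. Let $J$ be the Jacobian of the outputs at initialization, and let $\xi$ be an independent standard Gaussian vector. The derivative $J\xi$ is computed by a forward pass, so the law of large numbers finds its limit together with that of the outputs. Given $J$, it is also exactly $\mathcal N(0,JJ^T)$. A mixture of centered Gaussians can approach a Gaussian only if its covariance concentrates. Hence $JJ^T$ converges.

The paper makes three contributions.

- *Initialization:* One forward induction proves both infinite-width limits.
- *Training:* One perturbation estimate controls the linearization error and the penalty. Variation of constants then gives the prediction formula.
- *Scope:* We show that the printed formulas require a correction to the readout. We also show that, when the penalty is present, width must in general tend to infinity before time.

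Section 2 credits earlier work and Section 3 fixes notation. Section 4 states the results, Section 5 concludes, and Appendix A contains all proofs. Statement numbers refer to the present paper unless accompanied by [1].

## 2 Related Work

### 2.1 Domain Adaptation

The kernels of [1] multiply an input kernel by a domain kernel, extending adaptive Gaussian processes [6]. Pearce et al. [7] point out that multiplying the outputs of two wide networks does not produce the Gaussian process with the product kernel. This is the reason for our correction. Product kernels also arise for hypernetworks [8]. Our replacement generalization bound uses the second-moment description of squared-loss discrepancy, as in Cortes and Mohri [9].

### 2.2 Overparameterized Neural Networks

Jacot et al. [2] obtain the NTK by a short induction in which the widths tend to infinity one at a time. Arora et al. [4] and Yang [5] let the widths grow together and analyze backpropagation by Gaussian conditioning. For training, [3] combines global convergence, kernel stability and a Grönwall argument, while [4] uses the ReLU perturbation lemmas of [10]. Recent treatments include a machine-checked two-layer analysis [11] and quantitative tensor-program limits [12].

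The closest antecedent of our initialization argument is He, Lakshminarayanan and Teh [13]. With the NTK limit already known, they use a derivative in an independent Gaussian direction to construct Gaussian processes. We use the same object in the opposite direction, to prove the NTK limit, and we do not know of an earlier proof of this kind. Such derivatives also serve as gradient estimators [14].

The other ingredients have established sources. The layerwise law of large numbers is standard for network outputs [15, 16]. Counting neurons that cross a kink comes from work such as [10, 17]. Liu, Zhu and Belkin [18] control the Hessian through the largest backpropagated coordinate. Finite-time comparison with the linearized flow appears in [19].

## 3 Preliminaries

### 3.1 Notation and Neural Network Architecture

Write $z=(x,\mathbb P)$ for an input together with its domain. Let $X$ list the $n_{\rm src}$ source examples and the $n^l_{\rm tgt}$ labeled target examples, with label vector $Y$. Let $X_*$ list the test examples. The finite list $Z$ consists of these and the unlabeled target examples. Unmarked norms are Euclidean for vectors and operator norms for matrices.

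Fix a depth $L\ge2$, an output dimension $k$, and bias scales $b_l\ge0$. The network of width $m$, in the NTK parameterization, is

$$
a^0=(x,b_0),\qquad h^l=W^la^{l-1}\quad(1\le l\le L),\qquad a^l=\big(m^{-1/2}\sigma(h^l),\,b_l\big)\quad(1\le l<L). \tag{1}
$$

Here $h^l\in\mathbb R^m$ for $l<L$, and $h^L\in\mathbb R^k$. Setting $b_l=0$ removes a bias. The vector $\theta$ collects the entries of all $W^l$, and its initial value $\theta_0$ is standard Gaussian.

The activation $\sigma\not\equiv0$ is Lipschitz. Outside a finite set of *kinks*, it is $C^2$ with bounded second derivative. Examples are ReLU, tanh and the identity. At kinks, $\sigma'$ and $\sigma''$ take arbitrary fixed values, and network derivatives are computed by the chain rule. We assume $a^0(x)\ne0$ on $Z$, which is automatic if $b_0>0$.

The usual kernels [2] start from $K^1=\Theta^1=\langle a^0(x),a^0(\bar x)\rangle$ and satisfy

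$$
K^{l+1}=\mathbb E[\sigma(U)\sigma(\bar U)]+b_l^2,\qquad 
\Theta^{l+1}=K^{l+1}+\Theta^l\,\mathbb E[\sigma'(U)\sigma'(\bar U)], \tag{2}
$$

where $(U,\bar U)$ is centered Gaussian with covariance given by $K^l$ on $(x,\bar x)$. By induction, $K^l(x,x)>0$. Put $\mathcal K_{\mathcal X}=K^L$ and $\Theta=\Theta^L$.

We use the standard bound $\mathbb E\|W\|\le\sqrt p+\sqrt q$ for a $p\times q$ matrix with independent standard Gaussian entries [20, Theorem 7.3.1].

### 3.2 Gradient Flow

For ReLU, the chain-rule gradient $G$ of the objective is discontinuous. A *gradient flow* is a maximal, locally absolutely continuous solution of

$$
\dot\theta_t\in-\eta\bigcap_{\epsilon>0}\overline{\rm conv}\,\{G(\theta):\|\theta-\theta_t\|<\epsilon\}\quad\text{for almost every }t. \tag{3}
$$

Every solution of $\dot\theta_t=-\eta G(\theta_t)$ satisfies (3), and the two notions agree for continuous $G$. For locally bounded $G$, solutions exist from every initial point. A maximal solution either exists for all $t\ge0$ or leaves every bounded set [21, §7]. Our estimates hold simultaneously for all solutions.

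The chain rule holds almost everywhere along absolutely continuous paths. Indeed, on the set where a scalar path $s(t)$ equals a given kink, both $s'$ and $(\sigma\circ s)'$ vanish almost everywhere. Apply this layer by layer.

## 4 Convergence Analysis

### 4.1 Distribution-Informed Neural Network

The domain representation of [1] is $\Phi_x(\mathbb P)=\sum_i\beta_{x,\tilde x_i}\mathcal K_{\mathcal X}(\cdot,\tilde x_i)$, with finitely many basis examples $\tilde x_i$ per domain and arbitrary fixed coefficients. Using orthonormal coordinates on the span of these kernel sections, we regard it as a Euclidean vector. Its inner products form the distribution kernel $\mathcal K_{\mathscr P|\mathcal X}$.

For any fixed map $\psi:Z\to\mathbb R^k$, define

$$
\tilde f_\theta(z)=\psi(z)^Th^L(x),
$$

$$
\mathcal K^{DA}(z,\bar z)=\mathcal K_{\mathcal X}(x,\bar x)\,\psi(z)^T\psi(\bar z),\qquad 
\Theta_{DA}(z,\bar z)=\Theta(x,\bar x)\,\psi(z)^T\psi(\bar z). \tag{4}
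$$

Two choices matter.

- *Independent readout:* Take $\psi(z)=\Phi_x(\mathbb P)$. Then (4) gives exactly the kernels of [1].
- *Rank-one readout:* Take $k=1$ and $\psi(z)=g(z):=\Phi_x(\mathbb P)^Tw_g$. This is the printed network [1, Eq. (5)], conditional on its Gaussian vector $w_g$. As in the proof in [1], $w_g$ is fixed during training.

The first network is obtained from the second by replacing the readout matrix $w_gw^T$, where $w$ is the output weight vector, with a full matrix of independent Gaussian entries. The two matrices have the same mean and covariance at initialization.

### 4.2 Initialization

**Lemma 4.1.** *As $m\to\infty$, the vector $\tilde f_{\theta_0}(Z)$ converges in distribution to $\mathcal N(0,\mathcal K^{DA}(Z,Z))$. For all $z,\bar z\in Z$,*

$$
\langle\nabla\tilde f_{\theta_0}(z),\nabla\tilde f_{\theta_0}(\bar z)\rangle\longrightarrow\Theta_{DA}(z,\bar z)\quad\text{in probability}.
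$$

### 4.3 Gradient Descent Training

Fix $\alpha\in(0,1)$ and $\mu\ge0$. Let $\tilde C$ be diagonal, with entries $\alpha/n_{\rm src}$ on source examples and $(1-\alpha)/n^l_{\rm tgt}$ on labeled target examples. Let $F(\theta)$ be the average source prediction minus the average prediction over all target training inputs. The empirical MMD of [1] is $\|\nabla F\|$.

Write $r_\theta=\tilde f_\theta(X)-Y$, with Jacobian $J_\theta$. The objective [1, Eq. (7)] and its gradient are

$$
\mathcal L(\theta)=\tfrac12r_\theta^T\tilde Cr_\theta+\tfrac\mu2\|\nabla F\|^2,\qquad 
G(\theta)=J_\theta^T\tilde Cr_\theta+\mu(\nabla^2F)\nabla F. \tag{5}
$$

The following assumption is needed only for $t\to\infty$.

**Assumption 4.2.** The matrix $\Theta(X,X)$ is positive definite, and $\psi(z)\ne0$ for each $z\in X$.

This is implied by [1, Assumption 4.2], which requires $\mathcal K_{\mathscr P|\mathcal X}(X,X)$ to be positive definite as well. For the rank-one readout, the implication holds for almost every $w_g$.

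**Lemma 4.3.** *Fix $R>0$ and $z\in Z$. The suprema over $\|\theta-\theta_0\|\le R$ of*

$$
\|\nabla\tilde f_\theta(z)-\nabla\tilde f_{\theta_0}(z)\|,\qquad 
\|\nabla^2\tilde f_\theta(z)\|,\qquad 
\big|\tilde f_\theta(z)-\tilde f_{\theta_0}(z)-\langle\nabla\tilde f_{\theta_0}(z),\theta-\theta_0\rangle\big|
$$

*tend to zero in probability as $m\to\infty$.*

Set

$$
H=\Theta_{DA}(X,X),\qquad A_t=\eta\tilde C\int_0^te^{-\eta sH\tilde C}\,ds.
$$

When $H$ is invertible, $A_t=H^{-1}(\mathbb I-e^{-\eta tH\tilde C})$, which is the expression in [1].

**Theorem 4.4.** *Fix any $\psi$, any $\eta>0$ and any $\mu\ge0$.*

*(a) For each $T<\infty$, with probability tending to one, every gradient flow of (5) exists on $[0,T]$. Moreover,*

$$
\tilde f_{\theta_t}(X_*)=\tilde f_{\theta_0}(X_*)-\Theta_{DA}(X_*,X)\,A_t\big(\tilde f_{\theta_0}(X)-Y\big)+o(1), \tag{6}
$$

*where the error tends to zero in probability as $m\to\infty$, uniformly over $t\le T$.*

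*(b) Under Assumption 4.2, $H$ is invertible. Put $B=\Theta_{DA}(X_*,X)H^{-1}$. As $m\to\infty$ and then $t\to\infty$, the test predictions converge in distribution to $\mathcal N(BY,\Sigma)$, where*

$$
\Sigma=\mathcal K^{DA}(X_*,X_*)+B\mathcal K^{DA}(X,X)B^T-B\mathcal K^{DA}(X,X_*)-\mathcal K^{DA}(X_*,X)B^T.
$$

*(c) If also $\mu=0$, then (6) holds uniformly over $t\ge0$, and the two limits may be exchanged.*

For the independent readout, parts (a) and (b) give every conclusion of [1, Theorem 4.4], for arbitrary coefficients $\beta$ and with no learning-rate threshold. The order of limits in (b) is the one used in [1, Appendix A.4]. Part (c) is a supplement.

### 4.4 Discussion

#### 4.4.1 Comparison with Earlier Proofs

| Step | Earlier route | This paper |
|---|---|---|
| Gaussian outputs | Forward induction [15, 16] | Forward induction |
| Deterministic NTK | Additional backward analysis with Gaussian conditioning [4, 5] | The same induction and one characteristic function |
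| ReLU stability | Perturbation lemmas of [10], used in [4] | A count of neurons and Hölder's inequality |
| Prediction formula | Global convergence, then comparison of flows [3] | Variation of constants |
| MMD penalty | Omitted from the dynamics in [1] | Controlled by the stability induction |

The gain is in simplicity. The results in [3, 4] provide rates and those in [5] cover more architectures. Neither feature is part of [1, Theorem 4.4], and we do not pursue them.

#### 4.4.2 Readout and Order of Limits

**Corollary 4.5.** *Under [1, Assumption 4.2], the rank-one network has the following limit in distribution at $z_*=(x_*,\mathbb P^{\rm tgt})$, as $m\to\infty$ and then $t\to\infty$:*

$$
g(z_*)\Big[\zeta(x_*)-\Theta(x_*,X)\Theta(X,X)^{-1}\big(\zeta(X)-Y/g(X)\big)\Big].
$$

*Here $\zeta$ is a centered Gaussian process with kernel $\mathcal K_{\mathcal X}$, independent of $g$, and the division is entrywise.*

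Already for $Y=0$, this is a product of two independent centered Gaussians. The next result shows that both qualifications in our reading of [1, Theorem 4.4] are necessary.

**Proposition 4.6.** *There is an example satisfying [1, Assumption 4.2] for which the published limit is $\mathcal N(0,1)$, but:*

*(a) the rank-one network has a non-Gaussian limit;*

*(b) with the independent readout and any $\mu>0$, the test prediction tends to zero as $t\to\infty$ at every finite width.*

#### 4.4.3 Generalization

For a class $\tilde{\mathcal F}$ with squared loss at most $M_0$, [1, Theorem 4.5] asserts that, with probability at least $1-\delta$,

$$
\mathcal E_{\rm tgt}(\tilde f)\le\alpha\hat{\mathcal E}_{\rm src}(\tilde f)+(1-\alpha)\hat{\mathcal E}_{\rm tgt}(\tilde f)+\alpha\,{\rm disc}+\Omega, \tag{7}
$$

where ${\rm disc}=8M_0\,{\rm MMD}_{\Theta_{DA}}(\mathbb P^{\rm src},\mathbb P^{\rm tgt})$. Here $\mathcal E$ and $\hat{\mathcal E}$ are expected and empirical squared errors, and MMD is the distance between kernel mean embeddings. The remainder is

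$$
\Omega=2\alpha\mathfrak R_{\rm src}+2(1-\alpha)\mathfrak R_{\rm tgt}+M_0\|\tilde C\|\sqrt{(n_{\rm src}+n^l_{\rm tgt})\log(1/\delta)/2},
$$

where $\mathfrak R_{\rm src}$ and $\mathfrak R_{\rm tgt}$ are the Rademacher complexities of the loss class. Shrinking $\beta$ shrinks the MMD without changing the functions the network can represent, and this leads to a counterexample.

**Proposition 4.7.** *(a) The bound (7) is false in general.*

*(b) Fix $\psi$ and $\tilde{\mathcal F}$ independently of the samples, with $\Theta_{DA}(z,z)$ integrable in both domains. Suppose that $y=f^*(z)$ in both domains, and that $\|\tilde f-f^*\|\le\Lambda$ for all $\tilde f\in\tilde{\mathcal F}$ in the reproducing kernel Hilbert space of $\Theta_{DA}$. Then (7) holds uniformly over $\tilde{\mathcal F}$ with ${\rm disc}=\Lambda^2\,{\rm MMD}_{\Theta_{DA}^2}(\mathbb P^{\rm src},\mathbb P^{\rm tgt})$, where the kernel is squared pointwise.*

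## 5 Conclusion

A derivative in one Gaussian direction turns the NTK limit into a forward law of large numbers. A perturbation estimate and variation of constants then give the training dynamics, including the MMD penalty. The resulting formulas are those of [1] for the independent readout. For the rank-one readout, the limit is the Gaussian mixture in Corollary 4.5.

# A Appendix

Appendices A.2–A.4 form the complete proof of Theorem 4.4. Appendices A.5–A.7 prove the statements in the discussion.

## A.1 Notation

The symbols $O(\cdot)$ and $o(\cdot)$ are understood in probability as $m\to\infty$, with the data, depth, activation and $\psi$ fixed. A subscript $0$ on a network quantity denotes its value at $\theta_0$. The entrywise product is $\odot$.

## A.2 Proof of Lemma 4.1

Let $\xi=(\Xi^1,\dots,\Xi^L)$ be an independent copy of $\theta_0$. In this proof everything is evaluated at $\theta_0$, and $\partial$ denotes differentiation in the direction $\xi$. Then $\partial a^0=0$ and

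$$
\partial h^l=W^l\partial a^{l-1}+\Xi^la^{l-1},\qquad 
\partial a^l=\big(m^{-1/2}\sigma'(h^l)\odot\partial h^l,\,0\big).
$$

Condition on the layers of $\theta_0$ and $\xi$ before layer $l$. The rows $\rho_i^l=(h_i^l(x),\partial h_i^l(x))_x$, with $x$ ranging over the inputs in $Z$, are then independent centered Gaussian vectors. Their common covariance $S_m^l$ has blocks

$$
S_m^l(x,\bar x)=
\begin{pmatrix}
\langle a,\bar a\rangle&\langle a,\partial\bar a\rangle\\
\langle\partial a,\bar a\rangle&\langle a,\bar a\rangle+\langle\partial a,\partial\bar a\rangle
\end{pmatrix},
\qquad a=a^{l-1}(x),\quad\bar a=a^{l-1}(\bar x).
$$

We claim that, in probability,

$$
S_m^l(x,\bar x)\longrightarrow S^l(x,\bar x):=
\begin{pmatrix}K^l(x,\bar x)&0\\0&\Theta^l(x,\bar x)\end{pmatrix}. \tag{8}
$$

For $l=1$ this is an equality. Assume it for some $l<L$, and write $(U,V)$ and $(\bar U,\bar V)$ for the entries of a row at $x$ and $\bar x$. Each entry of $S_m^{l+1}$ is an average $m^{-1}\sum_i\varphi(\rho_i^l)$. Up to exchanging $x$ and $\bar x$, the function $\varphi$ is one of

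$$
\sigma(U)\sigma(\bar U)+b_l^2,\qquad 
\sigma(U)\sigma'(\bar U)\bar V,\qquad 
\sigma(U)\sigma(\bar U)+b_l^2+\sigma'(U)\sigma'(\bar U)V\bar V.
$$

These functions grow at most quadratically, so the conditional variance of the average is $O(1/m)$. Its conditional mean is $\mathbb E_\gamma\varphi((S_m^l)^{1/2}\gamma)$, with $\gamma$ standard Gaussian.

The map $S\mapsto\mathbb E_\gamma\varphi(S^{1/2}\gamma)$ is continuous at $S^l$ by dominated convergence. Indeed, the positive semidefinite square root is continuous, and under $S^l$ the variables $U,\bar U$ have positive variance and almost surely avoid the kinks.

Under $S^l$, the pair $(V,\bar V)$ is centered and independent of $(U,\bar U)$. By (2), the three expectations are therefore $K^{l+1}$, $0$ and $\Theta^{l+1}$. Chebyshev's inequality completes the induction.

At the output layer, the $k$ rows are conditionally independent. Hence $\tilde f(Z)$ and $\partial\tilde f(Z)$ are conditionally centered Gaussian, with covariances converging in probability to $\mathcal K^{DA}(Z,Z)$ and $\Theta_{DA}(Z,Z)$. By bounded convergence, their characteristic functions converge to those of the corresponding Gaussians. This proves the first assertion.

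Now let $J$ be the Jacobian of $\tilde f(Z)$, so that $\partial\tilde f(Z)=J\xi$. Fix a vector $c$, and put $Q_m=c^TJJ^Tc$ and $Q=c^T\Theta_{DA}(Z,Z)c$. Conditioning on $\theta_0$ instead gives, for every $s\ge0$,

$$
\mathbb E\,e^{-sQ_m}=\mathbb E\,e^{\mathrm i\sqrt{2s}\,c^TJ\xi}\longrightarrow e^{-sQ}.
$$

The cases $s=1$ and $s=2$ show that $\mathbb E(e^{-Q_m}-e^{-Q})^2\to0$. Thus $Q_m\to Q$ in probability. Polarization gives $JJ^T\to\Theta_{DA}(Z,Z)$. ∎

## A.3 Proof of Lemma 4.3

Let $\Delta$ denote the change from $\theta_0$ to $\theta$. Let $\partial$ now denote the derivative at $\theta$ in a unit direction, and let $D$ stand for either operation. All estimates are uniform over the ball and the direction.

**Forward pass.** We have $\|W^l\|=O(\sqrt m)$ and $\|DW^l\|=O(1)$. Since $\sigma$ is Lipschitz, the product rule and induction in (1) give

$$
\|a^l\|=O(1),\qquad\|Dh^l\|=O(1),\qquad\|Da^l\|=O(m^{-1/2}). \tag{9}
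$$

**Backward pass.** Let $\bar W^l$ be $W^l$ without its bias column. The gradient is $\nabla_{W^l}\tilde f=p^l(a^{l-1})^T$, where

$$
p^L=\psi(z),\qquad q^l=m^{-1/2}(\bar W^{l+1})^Tp^{l+1},\qquad p^l=\sigma'(h^l)\odot q^l\quad(l<L).
$$

It follows that $\|p^l\|=O(1)$ and

$$
\|Dq^l\|\le O(1)\|Dp^{l+1}\|+O(m^{-1/2}). \tag{10}
$$

We need two further bounds for $l<L$:

$$
\|q_0^l\|_4=O(m^{-1/4}),\qquad\|\Delta\sigma'(h^l)\|_4=O(m^{1/6}). \tag{11}
$$

For the first, unroll the recursion as $q_0^l=m^{-1/2}\Pi w$, where $w=(\bar W_0^L)^T\psi(z)\sim\mathcal N(0,\|\psi(z)\|^2\mathbb I)$. The matrix $\Pi$ depends only on the hidden layers, so it is independent of $w$, and $\|\Pi\|=O(1)$. Given $\Pi$, each coordinate of $q_0^l$ is centered Gaussian with variance at most $\|\Pi\|^2\|\psi(z)\|^2/m$. Hence $\mathbb E[\|q_0^l\|_4^4\mid\Pi]=O(1/m)$, and Markov's inequality applies.

For the second, put $\epsilon=m^{-1/3}$. Given the earlier layers, the coordinates of $h_0^l$ are Gaussian, with common variance tending to $K^l(x,x)>0$ by (8). Thus $O(m\epsilon)$ of them start within $\epsilon$ of a kink. By (9), at most $O(\epsilon^{-2})$ move by more than $\epsilon$. On every other coordinate, $\sigma'$ changes by at most $\epsilon\sup|\sigma''|$. Since $\sigma'$ is bounded,

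$$
\|\Delta\sigma'(h^l)\|_4^4=O(m\epsilon+\epsilon^{-2}+m\epsilon^4)=O(m^{2/3}).
$$

**Induction.** We show that $\|Dp^l\|=o(1)$ for both operations, going down from $Dp^L=0$. If this holds at $l+1$, then $\|Dq^l\|=o(1)$ by (10). Hölder's inequality, (11), and $\|q^l\|_\infty\le\|q_0^l\|_4+\|\Delta q^l\|=o(1)$ give

$$
\begin{aligned}
\|\Delta p^l\|&\le\sup|\sigma'|\,\|\Delta q^l\|+\|\Delta\sigma'(h^l)\|_4\,\|q_0^l\|_4=o(1),\\
\|\partial p^l\|&\le\sup|\sigma'|\,\|\partial q^l\|+\sup|\sigma''|\,\|\partial h^l\|\,\|q^l\|_\infty=o(1).
\end{aligned}
$$

Together with (9), this yields $\|D(p^l(a^{l-1})^T)\|_F=o(1)$ for every $l$. The choices $D=\Delta$ and $D=\partial$ prove the first two assertions. Integrating the first along the segment from $\theta_0$ to $\theta$ proves the third. ∎

## A.4 Proof of Theorem 4.4

**(a)** By Lemma 4.1, $\|r_0\|$, $\|J_0\|$ and $\|\nabla F(\theta_0)\|$ are $O(1)$. For fixed $R$, Lemma 4.3 and (5) therefore give

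$$
\varepsilon_m:=\sup_{\|u\|\le R}\big\|G(\theta_0+u)-J_0^T\tilde C(r_0+J_0u)\big\|=o(1).
$$

In particular, the penalty contributes $o(1)$, because $\|\nabla^2F\|=o(1)$ and $\|\nabla F\|=O(1)$ on the ball.

The affine field in this display is continuous, so the same bound holds for the convex hulls in (3) inside the open ball. Until $u_t=\theta_t-\theta_0$ reaches the boundary, we thus have

$$
\dot u_t=-\eta J_0^T\tilde C(r_0+J_0u_t)+\eta e_t,\qquad\|e_t\|\le\varepsilon_m.
$$

Variation of constants gives

$$
u_t=\eta\int_0^te^{-\eta(t-s)J_0^T\tilde CJ_0}\big(e_s-J_0^T\tilde Cr_0\big)\,ds. \tag{12}
$$

The exponential has norm at most one. Hence $\|u_t\|\le\eta T(\|J_0^T\tilde Cr_0\|+\varepsilon_m)$ for $t\le T$ up to the exit time.

Given $\delta>0$, choose $R$ so that, for every $m$, the event $\eta T(\|J_0^T\tilde Cr_0\|+1)<R$ has probability at least $1-\delta$. On this event, if $\varepsilon_m\le1$, the flow cannot reach the boundary by time $T$. It therefore exists and satisfies (12) throughout $[0,T]$.

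Let $\hat A_t$ be $A_t$ with $H$ replaced by $J_0J_0^T$. The identity $e^{-sJ_0^T\tilde CJ_0}J_0^T\tilde C=J_0^T\tilde Ce^{-sJ_0J_0^T\tilde C}$ turns (12) into

$$
\|u_t+J_0^T\hat A_tr_0\|\le\eta T\varepsilon_m.
$$

Let $J_*$ be the initial Jacobian on $X_*$. By Lemma 4.3, uniformly over $t\le T$,

$$
\tilde f_{\theta_t}(X_*)=\tilde f_{\theta_0}(X_*)-J_*J_0^T\hat A_tr_0+o(1).
$$

Lemma 4.1 gives $J_*J_0^T\to\Theta_{DA}(X_*,X)$ and $\sup_{t\le T}\|\hat A_t-A_t\|\to0$. Since $\delta$ was arbitrary, (6) follows.

**(b)** For $c\ne0$,

$$
c^THc=\sum_{j=1}^k(c\odot\psi_j(X))^T\,\Theta(X,X)\,(c\odot\psi_j(X))
\ge\lambda_{\min}(\Theta(X,X))\sum_ic_i^2\|\psi(z_i)\|^2>0.
$$

So $H\tilde C$ is similar to the positive definite matrix $\tilde C^{1/2}H\tilde C^{1/2}$, and $A_t\to H^{-1}$.

Let $\tilde\zeta\sim\mathcal N(0,\mathcal K^{DA}(Z,Z))$. By (6) and Lemma 4.1, the predictions at time $t$ converge in distribution to $\tilde\zeta(X_*)-\Theta_{DA}(X_*,X)A_t(\tilde\zeta(X)-Y)$. As $t\to\infty$, this tends to $\tilde\zeta(X_*)-B\tilde\zeta(X)+BY$, which is Gaussian with mean $BY$ and covariance $\Sigma$.

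**(c)** Let $\mu=0$ and fix $R$. Since $r_\theta$ is continuous in $\theta$, Lemma 4.3 and (3) give $\|\dot\theta_t+\eta J_0^T\tilde Cr_{\theta_t}\|\le o(1)\|\tilde Cr_{\theta_t}\|$ inside the ball. By the chain rule,

$$
\frac d{dt}\,\tfrac12r_{\theta_t}^T\tilde Cr_{\theta_t}
=(\tilde Cr_{\theta_t})^TJ_{\theta_t}\dot\theta_t
\le-\eta\big(\lambda_{\min}(H)-o(1)\big)\|\tilde Cr_{\theta_t}\|^2.
$$

Thus, with probability tending to one, $\|\dot\theta_t\|\le c_1\|r_0\|e^{-c_2t}$ up to the exit time. The constants $c_1,c_2>0$ are independent of $m$ and $R$.

For large $R$, the resulting length bound $c_1\|r_0\|/c_2$ is below $R$ with probability as close to one as desired. The flow then stays in the ball and converges. After time $T$, its test predictions move by at most $O(1)e^{-c_2T}$, uniformly in $T$. Apply (a) on $[0,T]$, use $A_t\to H^{-1}$, and let $T\to\infty$. ∎

## A.5 Proof of Corollary 4.5

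Each $g(z)$ with $z\in X$ is Gaussian with positive variance, so $\Gamma={\rm diag}(g(X))$ is almost surely invertible. Condition on $w_g$ and apply Theorem 4.4(b) with $\psi=g$. Then

$$
H=\Gamma\,\Theta(X,X)\,\Gamma,\qquad 
B=g(z_*)\Theta(x_*,X)\Theta(X,X)^{-1}\Gamma^{-1},
$$

and we may take $\tilde\zeta(z)=g(z)\zeta(x)$. Substituting into $\tilde\zeta(z_*)-B\tilde\zeta(X)+BY$ gives the formula. Bounded convergence of characteristic functions removes the conditioning. ∎

## A.6 Proof of Proposition 4.6

Take $L=2$, $\sigma(s)=s$, no biases, and inputs in $\mathbb R^3$. Then $\mathcal K_{\mathcal X}(x,\bar x)=x^T\bar x$ and $\Theta=2\mathcal K_{\mathcal X}$. Use the source input $e_1$, the target training input $e_2$ and the test input $e_3$, with zero labels.

Let each domain's training input be its only basis example, with $\beta=1$. The two domain representations are then orthonormal, so $\Theta(X,X)=2\mathbb I$ and $\mathcal K_{\mathscr P|\mathcal X}(X,X)=\mathbb I$. Since $\Theta(e_3,X)=0$, the published limit is $\mathcal N(0,1)$.

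**(a)** By Corollary 4.5, the rank-one limit is a product of two independent standard Gaussians. It has variance $1$ and fourth moment $9$, so it is not Gaussian.

**(b)** Let $v_j$ be the rows of $\bar W^2$ and $w_j$ the columns of $\bar W^1$. The source, target and test predictions are $v_1^Tw_1/\sqrt m$, $v_2^Tw_2/\sqrt m$ and $v_2^Tw_3/\sqrt m$. The penalty equals

$$
\frac{\mu}{2m}\sum_{j=1}^2\big(\|v_j\|^2+\|w_j\|^2\big).
$$

Consequently $w_3$ is constant, and

$$
\frac d{dt}\|v_2\|^2=-\frac{2\eta}m\Big[(1-\alpha)(v_2^Tw_2)^2+\mu\|v_2\|^2\Big].
$$

The analogous identities show that $\|v_1\|,\|w_1\|,\|w_2\|$ are nonincreasing, so the flow exists for all time. Since $v_2\to0$, the test prediction tends to zero. ∎

## A.7 Proof of Proposition 4.7

**(a)** Use the network and basis examples of Appendix A.6, now with $\beta=1/32$. Let the source and target distributions be point masses at $(e_1,0)$ and $(e_2,0)$. Draw $n$ examples from each, and take $\alpha=1/2$ and $M_0=1$. Let $\tilde{\mathcal F}$ consist of the networks satisfying the loss bound at both points.

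Either readout can represent, at every width, a function with value $0$ at the source point and $1$ at the target point. Its target error is $1$, and the empirical terms in (7) sum to $1/2$.

The Gram matrix of $\Theta_{DA}$ on the two points is $2\beta^2\mathbb I$, so the MMD is $2\beta$ and $\alpha\,{\rm disc}=1/4$. Each sample repeats one point, so each Rademacher complexity is at most $n^{-1/2}$. The right side of (7) therefore tends to $3/4$. For large $n$, the bound fails with probability one.

**(b)** Put $u=\tilde f-f^*$ and $k_z=\Theta_{DA}(\cdot,z)$. The loss is $u(z)^2=\langle u\otimes u,k_z\otimes k_z\rangle$, and $z\mapsto k_z\otimes k_z$ is a feature map for $\Theta_{DA}^2$. Cauchy–Schwarz gives $\mathcal E_{\rm tgt}-\mathcal E_{\rm src}\le\Lambda^2\,{\rm MMD}_{\Theta_{DA}^2}$.

It remains to bound

$$
\Psi=\sup_{\tilde f\in\tilde{\mathcal F}}\Big[\alpha(\mathcal E_{\rm src}-\hat{\mathcal E}_{\rm src})+(1-\alpha)(\mathcal E_{\rm tgt}-\hat{\mathcal E}_{\rm tgt})\Big].
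$$

We use two standard facts [22]. Symmetrization gives $\mathbb E\sup(\mathcal E-\hat{\mathcal E})\le2\mathfrak R$ in each domain. McDiarmid's inequality states that if changing one of $N$ independent variables changes $\Psi$ by at most $M$, then $\Psi\le\mathbb E\Psi+M\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

Here $M=M_0\|\tilde C\|$ and $N=n_{\rm src}+n^l_{\rm tgt}$, so $\Psi\le\Omega$ with that probability. The identity $\mathcal E_{\rm tgt}=\alpha\mathcal E_{\rm src}+(1-\alpha)\mathcal E_{\rm tgt}+\alpha(\mathcal E_{\rm tgt}-\mathcal E_{\rm src})$ now gives (7). ∎
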